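# How many examples do kernelized matrix updates need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix multiplicative updates can be kernelized when the instances have low rank. We determine how many examples they need under the best feature map. The task is to learn a random column of a random $n\times n$ sign matrix from uniformly drawn rows, using a deterministic algorithm that thresholds a linear function of the instance. We study a class of *spectral* algorithms, which contains the Matrix Exponentiated Gradient algorithm and all spectral regularization methods with a unique solution. For symmetric rank one instances and fixed $0<\tau\le1$, their best error after $\tau n/\log_2n$ examples tends to the $\epsilon\le\frac12$ with binary entropy $1-\tau$. Unrestricted kernelizable algorithms reach any fixed positive error below $\frac12$ with $\Theta(\sqrt n)$ examples. For instances of rank $s$, the two classes need $\Theta(\log n+n/(s^2+\log n))$ and $\Theta(\log n+\sqrt n/s)$ examples, respectively. The lower bounds hold for every feature map. The upper bounds are existence results: the algorithms know the sign matrix and use unrestricted real coefficients.

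*Keywords:* Kernelization, multiplicative updates, spectral regularization, lower bounds, sign patterns.

## 1. Introduction

A standard test for a linear learning algorithm is to learn one column of an $n\times n$ sign matrix from a sample of its rows. Multiplicative updates pass this test with $O(\log n)$ examples. Algorithms that predict with a linear combination of the instance vectors need $\Omega(n)$ examples for Hadamard and random matrices, and no feature map helps them [WV05, DW14].

Warmuth, Kotłowski and Zhou [WKZ14] showed that multiplicative updates and kernels can be combined when the instances are low rank matrices. For symmetric outer products $x_tx_t'$, a linear algorithm is kernelizable iff its weight matrix has the form $cI+\sum_{t,u}C_{t,u}x_tx_u'$, with coefficients determined by the kernel matrix and the labels. This covers the Matrix Exponentiated Gradient (EG) algorithm. Since $T$ examples now supply about $T^2$ coefficients, the vector lower bounds only show that $\Omega(\sqrt n)$ examples are needed. This leaves room for a large gain.

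In this paper we determine the gain on random problems. The answer depends on how the coefficients are produced. Matrix EG applies a scalar function to the eigenvalues of one linear combination of the instances. We call an algorithm *spectral* if it has this form up to a label independent offset and limits. Our main result is the limiting learning curve of this class. With the best symmetric rank one feature map and $T=\tau n/\log_2n$ examples, where $0<\tau\le1$, the optimal error $\epsilon$ satisfies
$$1-h(\epsilon)=\tau$$
in the limit, where $h$ is the binary entropy. This is the rate distortion function of a fair coin, with each example worth $\log_2n$ bits. The curve is attained by weight matrices of the Matrix EG form.

We also find the order of the sample size for every rank. For a fixed error in $(0,\frac12)$ and a random square matrix it is as follows.

| Algorithms | Rank 1 | Rank $s$ |
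|---|---|---|
| Matrix EG form, or any spectral | $n/\log n$ | $\log n+n/(s^2+\log n)$ |
| Any kernelizable | $\sqrt n$ | $\log n+\sqrt n/s$ |

So the algorithms characterized in [WKZ14] can save a square root over vector kernel methods. With rank one instances, Matrix EG and spectral regularization with a unique solution can save only a logarithmic factor.

All algorithms here are deterministic and linear, and the sampled rows do not depend on the target. Our constructions serve to show that the lower bounds are tight. They use knowledge of the problem matrix, finely tuned coefficients and very small margins. We do not claim that standard learning rates attain them.

*Relationship to previous work*

The closest results are the lower bounds for arbitrary feature maps in the vector case. For the Hadamard matrix, [WV05] shows that the average square loss is at least $1-T/n$. Linear lower bounds for random matrices and other losses are given in [DW14], and [WKA21] extends the method to two layer linear networks. These proofs bound the rank of the matrix of predictions. In our setting that rank can be of order $T^2$, so they stop at $\sqrt n$. There are also lower bounds for all rotation invariant algorithms [Ng04, WKA21], but they do not allow an arbitrary feature map.

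The Hadamard problem itself is unsuitable here. The Sylvester matrix of order $q^2$ is a Kronecker square, so each of its columns is a $q\times q$ sign matrix of rank one. Such a matrix is determined by $O(q\log q)$ random entries.

We count sign patterns of polynomials instead [War68]. This method is well known from lower bounds on sign rank and on embeddings into halfspaces [AFR85, BES02], and it is combined with a union bound over Hamming balls in [AW17]. That a real parameter can carry a logarithmic number of bits is familiar from VC theory [Maa94, GJ95]. The main new step is a kernel under which almost every example of a *random* sample contributes $(1-o(1))\log_2n$ bits through the matrix exponential, matching the count including its constant.

*Multiplicative updates and the total rank*

It is suggested in [WKZ14] that the cost of multiplicative updates is governed by the total rank of the instances. For learning one coordinate of the cube $\{\pm1\}^n$ we find how much total rank is needed. Placing each instance on a diagonal gives $O(\log n)$ examples of rank $n$. We show that rank $\sqrt{n/\log n}$ already permits $O(\log n)$ examples, and that the resulting product $sT=\Theta(\sqrt{n\log n})$ is optimal among kernelizable linear algorithms.

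*Outline of the paper*

Section 2 defines the classes of algorithms and states the results. Section 3 proves the lower bounds and Section 4 gives the constructions. Section 5 lists open problems. The appendix verifies that spectral regularization leads to spectral algorithms.

## 2. Three classes of kernelizable algorithms

We write $A'$ for the transpose of $A$ and $\log$ for $\log_2$. The inverse $h^{-1}$ takes values in $[0,\frac12]$.

*Symmetric matrix instances:*

An example sequence $\mathcal S=\{(X_t,\ell_t)\}_{t=1}^T$ consists of symmetric matrices $X_t\in\mathbb R^{N\times N}$ and labels $\ell_t\in\{\pm1\}$. An *algorithm* maps $\mathcal S$ to a symmetric matrix $W(\mathcal S)$ and a threshold $\theta(\mathcal S)$. It classifies an instance $X$ by the sign of the *score* $\mathrm{tr}(WX)-\theta$. A zero score counts as a mistake. We use the invariance characterization of [WKZ14] as our definition.

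**Definition 2.1.** *An algorithm is* kernelizable *if $W(U\mathcal SU')=UW(\mathcal S)U'$ and $\theta(U\mathcal SU')=\theta(\mathcal S)$ for all $\mathcal S$ and all orthogonal $U$.*

The *data span* $V$ is the sum of the column spaces of the $X_t$. A symmetric matrix is *supported on* $V$ if its column space lies in $V$. As in [WKZ14, Theorem 2.13], a kernelizable algorithm satisfies
$$W(\mathcal S)=W_0+cI,\qquad W_0\text{ supported on }V. \tag{2.1}$$
Indeed, an orthogonal $U$ that fixes $V$ pointwise leaves $\mathcal S$ unchanged and therefore commutes with $W(\mathcal S)$. Taking $U=-I$ on $V^\perp$ shows that $W(\mathcal S)$ is block diagonal. Its block on $V^\perp$ commutes with all orthogonal matrices, so it is scalar.

**Definition 2.2.** *A kernelizable algorithm is* spectral *if for all $X_1,\dots,X_T$ there is a symmetric $G$ supported on $V$ such that, for all labels,*
$$W(\mathcal S)\in\text{closure of }\Big\{p\Big(G+\sum_t\alpha_tX_t\Big):\ \alpha\in\mathbb R^T,\ p\text{ a real polynomial}\Big\}. \tag{2.2}$$
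*It is* exponential *if $W(\mathcal S)$ always has the form $\exp(\sum_t\alpha_tX_t)/Z$, where $Z$ normalizes the trace to one.*

Every function of a symmetric matrix is a polynomial in that matrix, so exponential algorithms are spectral. Matrix EG [TRW05] started at $I/N$ is exponential for all losses of the linear prediction and all learning rates. The EG$^+$ algorithm of [WKZ14] also has the form (2.2) with $G=0$. The offset and the closure are included for the sake of the following lemma, which is proven in the appendix.

**Lemma 2.3.** *Consider an objective with values in $\mathbb R\cup\{\infty\}$ that depends only on the eigenvalues of $W$, the predictions $\mathrm{tr}(WX_t)$ and the labels. Assume that it always has a unique minimizer, or a unique minimizer of least Frobenius norm. Then the algorithm that outputs this minimizer, with any rotation invariant threshold, is spectral.*

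*Learning problems:*

A *problem* is a matrix $M\in\{\pm1\}^{m\times n}$, whose columns are the targets. A *rank $s$ feature map* assigns to each row $i$ a symmetric matrix $\Phi_i$ of rank at most $s$, in a common dimension $N$ of any size. A *sample* is a sequence $\mathbf i=(i_1,\dots,i_T)$ of rows. For target $j$ the algorithm receives $\mathcal S_j=\{(\Phi_{i_t},M_{i_t,j})\}_{t=1}^T$. Its *error* for the sample is the fraction of all $mn$ pairs $(i,j)$ with
$$M_{i,j}\big(\mathrm{tr}(W(\mathcal S_j)\Phi_i)-\theta(\mathcal S_j)\big)\le0 .$$

For a class $\mathcal C\in\{\mathrm{ker},\mathrm{spec},\mathrm{exp}\}$, let $\mathrm{err}_{\mathcal C}(M,s,T)$ be the least expected error when the $i_t$ are independent and uniform. The minimum is over all rank $s$ feature maps and all algorithms in $\mathcal C$, and both may depend on $M$. It is non-increasing in $T$, because examples can be ignored. Let $T_{\mathcal C}(M,s,\epsilon)$ be the least $T\geq1$ for which it is at most $\epsilon$.

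In the following theorems $n\to\infty$, and $m$ and $s\ge1$ may depend on $n$.

**Theorem 2.4.** *Let $M$ be a uniformly random $n\times n$ sign matrix and let $s=o(\sqrt{\log n})$. Fix $\tau>0$ and let $T=\lfloor\tau n/\log n\rfloor$. Then $\mathrm{err}_{\mathrm{spec}}(M,s,T)$ and $\mathrm{err}_{\mathrm{exp}}(M,s,T)$ both converge in probability to*
$$h^{-1}\big(\max\{1-\tau,0\}\big).$$

**Theorem 2.5.** *Fix $0<\epsilon<\frac12$, and let $M$ be a uniformly random $m\times n$ sign matrix with $m\ge\log n$. With probability tending to one,*
$$T_{\mathrm{ker}}(M,s,\epsilon)=\Theta\Big(\log n+\min\Big\{\frac{\sqrt m}{s},\frac n{s^2}\Big\}\Big),$$
$$T_{\mathrm{spec}}(M,s,\epsilon)=\Theta\Big(\log n+\min\Big\{\frac m{s+\log m},\frac n{s^2}\Big\}\Big).$$
*If $m\ge n$ or $s=1$, then $T_{\mathrm{exp}}$ has the same order as $T_{\mathrm{spec}}$. The constants depend only on $\epsilon$, and the upper bounds hold for every $M$.*

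**Theorem 2.6.** *Fix $0<\epsilon<\frac12$, and let the rows of $M$ be all $2^n$ sign vectors. Then $T_{\mathcal C}(M,s,\epsilon)=\Theta(\log n+n/s^2)$ for each of the three classes.*

## 3. Lower bounds via counting sign patterns

Warren [War68, Theorem 2] proved that the complement of the zero sets of $L$ real polynomials of degree at most $d$ in $k$ variables has at most $2(2d)^k\sum_{i\le k}2^i\binom Li$ connected components. For $L\ge k$ this is at most $2(4edL/k)^k$.

Our polynomials have high degree in only some of their variables, and we must not pay that degree for the others. Bounds of this type appear in [BR18]. We derive the version we need from Warren's theorem. Let $\gamma(\delta)=\delta\log(64e/\delta)$, which is increasing on $(0,1]$ and tends to zero with $\delta$.

**Lemma 3.1.** *Let $f_1,\dots,f_K$ be polynomials in $(u,v)\in\mathbb R^{k_1}\times\mathbb R^{k_2}$, of total degree at most $D$ in $u$ and at most $3$ in $v$, where $D\ge1$. If $1\le k_1+k_2\le\delta K$ and $\delta\le1$, then at most $D^{k_1}2^{K\gamma(\delta)}$ vectors in $\{\pm1\}^K$ occur as their sign vector.*

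*Proof.* Pick one point for each sign vector, and rescale $v$ so that all these points have $v\in(-1,1)^{k_2}$. Let $C_D$ be the Chebyshev polynomial of degree $D$. The set where $|C_D|<1$ consists of $D$ open intervals, and $C_D$ maps each of them onto $(-1,1)$.

Substitute $v_l=C_D(w_l)$ and add the $k_2$ polynomials $1-C_D(w_l)^2$. This gives at most $2K$ polynomials of degree at most $4D$ in $k=k_1+k_2$ variables. Each chosen point has $D^{k_2}$ preimages, which the added polynomials separate from each other. Preimages of different points are separated by the $f_l$. So the number of sign vectors is at most
$$D^{-k_2}\cdot2\,(32eDK/k)^k\le D^{k_1}(64eK/k)^k\le D^{k_1}2^{K\gamma(\delta)}.\qquad\square$$

**Theorem 3.2.** *Let $M$ be a uniformly random $m\times n$ sign matrix and $0\le\epsilon\le\frac12$. The probability that some rank $s$ feature map, some sample of size $T\geq1$ and some algorithm have error at most $\epsilon$ is at most $2^{(\rho+h(\epsilon)-1)mn}$, where:*

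*(a) for arbitrary algorithms, $\rho=2^T/n+T/m$;*

*(b) for kernelizable algorithms, $\rho=\gamma(\delta)$, provided that $\delta:=3s^2T/n+3s^2T^2/m\le1$;*

*(c) for spectral algorithms, $\rho=(1+\delta)\frac{T\log m}m+\gamma(\delta)$, provided that $\delta:=4s^2T/n+4sT/m\le1$.*

*Proof.* Write $W_j=W(\mathcal S_j)$ and $\theta_j=\theta(\mathcal S_j)$. Correct predictions are strict inequalities, so they survive small changes of $W_j$ and $\theta_j$. We may therefore assume that no score is zero, and in case (c) that $W_j$ lies in the set (2.2) before taking the closure.

We show that the sign matrix of the scores lies in a set of size at most $2^{\rho mn}$ that depends only on $m,n,s,T$. The theorem follows, because a Hamming ball of radius $\epsilon mn$ contains at most $2^{h(\epsilon)mn}$ sign matrices.

Proof of (a): There are $2^T$ label sequences, so the sign matrix has at most $2^T$ distinct columns. The number of such matrices is at most $2^{m2^T}2^{Tn}$.

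Proof of (b): Let $r=sT$. The data span $V$ does not depend on $j$ and has dimension at most $r$. Let the columns of $P\in\mathbb R^{N\times r}$ be an orthonormal basis of $V$, padded with zero columns. Since $P'\Phi_iP$ has rank at most $s$, it equals $A_iB_i'$ for some $A_i,B_i\in\mathbb R^{r\times s}$. Put $\nu_i=\mathrm{tr}(\Phi_i)$. By (2.1), the score of $(i,j)$ is
$$\mathrm{tr}(C_jA_iB_i')+c_j\nu_i-\theta_j$$
for some $C_j\in\mathbb R^{r\times r}$ and $c_j\in\mathbb R$. Regard all these quantities as variables. We obtain $mn$ fixed cubic polynomials in
$$m(2rs+1)+n(r^2+2)\le3mrs+3nr^2=\delta mn$$
variables. Now apply Lemma 3.1 with $k_1=0$.

Proof of (c): Here $W_j=p_j(G+\sum_t\alpha_{j,t}X_t)$, with the same $G$ for all $j$. The argument of $p_j$ has at most $r+1$ distinct eigenvalues, so we may take $p_j(z)=\sum_{k=0}^rc_{j,k}z^k$. Write $\bar G=P'GP$ and $P'X_tP=\bar A_t\bar B_t'$ with $\bar A_t,\bar B_t\in\mathbb R^{r\times s}$. The score of $(i,j)$ is
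$$\sum_{k=1}^rc_{j,k}\,\mathrm{tr}\Big(\Big(\bar G+\sum_t\alpha_{j,t}\bar A_t\bar B_t'\Big)^kA_iB_i'\Big)+c_{j,0}\nu_i-\theta_j .$$
We treat $\bar A_t,\bar B_t$ as new variables, so these polynomials do not depend on the sample.

Let $u$ consist of $\bar G$ and all $\bar A_t,\bar B_t,\alpha_{j,t}$, and let $v$ consist of the remaining variables. Since $\delta\le1$, we have $r\le m/4$. The degree in $u$ is at most $3r\le m$, and the degree in $v$ is at most $3$. The numbers of variables are
$$k_1=nT+3r^2\le(1+\delta)nT,\qquad k_2=m(2rs+1)+n(r+2)\le3mrs+3nr .$$
Also $k_1\le nr+mrs$, so $k_1+k_2\le4mrs+4nr=\delta mn$. Lemma 3.1 with $D=m$ gives the claim. $\square$

*Proof of the lower bounds in Theorems 2.4 and 2.5.* If the expected error is at most $\epsilon$, then so is the error for some sample. In Theorem 2.4, part (c) applies with $\delta=O(s^2/\log n)\to0$, so $\rho\to\tau$. For $\tau<1$ and any fixed $\epsilon<h^{-1}(1-\tau)$, the probability bound tends to zero.

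For Theorem 2.5, take $c>0$ small in terms of $\epsilon$. For large $n$ we have $\rho\le(1-h(\epsilon))/2$ in each of the following cases:

- in (a), if $T\le c\log n$ (here we use $m\ge\log n$);
- in (b), if $T\le c\min\{\sqrt m/s,\ n/s^2\}$;
- in (c), if $T\le c\min\{m/(s+\log m),\ n/s^2\}$.

Apply Theorem 3.2 at the largest such $T$ for the class, and use monotonicity in $T$. $\square$

*Proof of the lower bound in Theorem 2.6.* Fix the feature map, the sample and a kernelizable algorithm, and remove zero scores as above. In the proof of (b), keep $C_j,c_j,\theta_j$ fixed. The $n$ scores of a row are then fixed polynomials in the at most $3s^2T$ variables $A_i,B_i,\nu_i$. If $\delta=3s^2T/n\le1$, at most $2^{n\gamma(\delta)}$ rows of predictions occur. Fix $\epsilon'\in(\epsilon,\frac12)$. All but a fraction $2^{(\gamma(\delta)+h(\epsilon')-1)n}$ of the cube is at distance more than $\epsilon'n$ from all of them. For small $\delta$ and large $n$ the error therefore exceeds $\epsilon$. Hence $T=\Omega(n/s^2)$.

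Next, group the targets by their labels on the sample. The targets in a group $J$ share a prediction vector $f\in\{\pm1\}^m$. The columns of $M$ are orthogonal, so $\frac1m\sum_if_i\sum_{j\in J}M_{i,j}\le\sqrt{|J|}$. Summing over at most $2^T$ groups shows that error $\epsilon$ requires $(1-2\epsilon)n\le\sqrt{2^Tn}$. Hence $T=\Omega(\log n)$. $\square$

*Asymmetric matrix instances:*

For a rectangular matrix $X$, let $\widehat X=\begin{pmatrix}0&X\\X'&0\end{pmatrix}$. This doubles the rank, and $\mathrm{tr}(\widehat W\widehat X)=2\,\mathrm{tr}(W'X)$. The proofs above use only the forms (2.1) and (2.2). A kernelizable algorithm for asymmetric instances has $\widehat W$ of the form (2.1), by [WKZ14, Theorem 2.9] and its extension there to rank $s$. The appendix shows that unique minimizers of objectives depending on the singular values, predictions and labels have $\widehat W$ of the form (2.2). So the respective lower bounds hold for these algorithms, with $2s$ in place of $s$.

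## 4. Matching constructions

We first separate representing the target from identifying it. A *recipe* is a threshold together with a formula, with fixed real coefficients, that computes $W$ from $X_1,\dots,X_T$. Each class has its own kind of formula:

- for $\mathrm{exp}$, the matrix $\exp(\sum_t\alpha_tX_t)/Z$;
- for $\mathrm{spec}$, a matrix $p(\sum_t\alpha_tX_t)$;
- for $\mathrm{ker}$, the symmetric part of a non-commutative polynomial in the $X_t$.

Recipes are continuous in the instances and commute with rotations. The next lemma is an Occam argument [BEHW87].

**Lemma 4.1.** *Consider a rank $s$ feature map with non-zero positive semidefinite instances. Suppose that for each sample $\mathbf i$ of size $T$ and each target $j$, we are given a recipe of kind $\mathcal C$ that misclassifies a fraction $\xi(\mathbf i,j)$ of column $j$. Then, with $\mathbf i$ and $j$ uniform,*
$$\mathrm{err}_{\mathcal C}(M,s,T)\le\mathbb E\,\xi(\mathbf i,j)+\frac{1+\ln n}T .$$

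*Proof.* Multiply the $\Phi_i$ by factors close to one so that their traces are distinct. The correct predictions of all the recipes are finitely many strict inequalities, so we can preserve them.

The algorithm reads $\mathbf i$ from the traces of its input. Among the columns consistent with the labels, it takes the first $\hat\jmath$ that minimizes $\xi(\mathbf i,\hat\jmath)$, and applies that recipe to its input. If the traces or labels match nothing, it outputs $I/N$ and threshold zero. Traces are rotation invariant, so this algorithm lies in $\mathcal C$.

The true target $j$ is consistent. Hence the error on column $j$ is at most $\xi(\mathbf i,j)+\Delta$, where $\Delta$ is the fraction of rows in which columns $j$ and $\hat\jmath$ differ. A union bound gives $\Pr[\Delta>x]\le\min\{1,ne^{-xT}\}$. Integrating gives $\mathbb E\Delta\le(1+\ln n)/T$. $\square$

*Outer product instances:*

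The vectors in our main construction do not depend on the problem matrix.

**Theorem 4.2.** *Fix $0<\epsilon<\frac12$ and $\tau>1-h(\epsilon)$, and let $m\to\infty$. There are unit vectors $x_1,\dots,x_m\in\mathbb R^m$ such that a random sample of size $T=\lfloor\tau m/\log m\rfloor$ has the following property with probability $1-o(1)$. For every $\sigma\in\{\pm1\}^m$ there is an $\alpha\in\mathbb R^T$ with*
$$\sigma_i\Big(x_i'\exp\Big(\sum_t\alpha_t\,x_{i_t}x_{i_t}'\Big)x_i-1\Big)>0$$
*for all but $(\epsilon+o(1))m$ rows $i$.*

*Proof.* The vectors will have the kernel matrix $I+\eta E$, where $E$ is symmetric with zero diagonal and $\eta>0$ is small. In Part 1 we expand the score in $\eta$. In Parts 2 and 3 we design $E$. In Part 4 we choose the coefficients so that the second order term vanishes and the third order term spells out codewords of a covering code, one for each of most of the sampled rows that we use.

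Part 1 (the expansion): Give coefficients $\alpha_t$ to the rows $t$ of a set $J$, and let $\Theta=\sum_{t\in J}\alpha_tx_tx_t'$. Let $A=\mathrm{diag}(\alpha)$, and let $E_J$ be the submatrix of $E$ on $J$. For $i\notin J$ put $g=(E_{t,i})_{t\in J}$. Then for $k\ge1$,
$$x_i'\Theta^kx_i=\eta^2\,g'A\big((I+\eta E_J)A\big)^{k-1}g .$$
Dividing by $k!$ and summing gives an entire function of $\eta$, whose expansion begins
$$x_i'\exp(\Theta)x_i-1=\eta^2\sum_{t\in J}E_{i,t}^2(e^{\alpha_t}-1)+\eta^3\sum_{t,u\in J}E_{i,t}E_{t,u}E_{u,i}\,\psi(\alpha_t,\alpha_u)+O(\eta^4). \tag{4.1}$$
Here
$$\psi(a,z)=\sum_{p,q\ge1}\frac{a^pz^q}{(p+q)!}=\frac{z(e^a-1)-a(e^z-1)}{a-z},$$
where the last expression is for $a\ne z$. The series shows that $\psi$ is symmetric and that $|\psi(a,z)|\le e^{|a|+|z|}$.

For finitely many distinct non-zero values of $a$, the functions $z\mapsto\psi(a,z)$ are linearly independent. Indeed, $\sum_ac_a\psi(a,z)$ is a rational function of $z$ plus $e^z\sum_ac_aa/(z-a)$. Since $e^z$ is not rational, this vanishes identically only if the last sum does. Then all $c_a$ are zero.

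Part 2 (the anchors): Choose $\beta$ with $1-h(\epsilon)<\beta<\tau$. Let $b=\lceil(\log m)/\beta\rceil$, and define $\zeta>0$ by $1-3\zeta=(1-h(\epsilon))/\beta$. There is a code $\mathcal K\subseteq\{\pm1\}^b$ of covering radius at most $\epsilon b$ with
$$|\mathcal K|\le\Big\lceil b\,2^b\Big/\tbinom b{\lfloor\epsilon b\rfloor}\Big\rceil=m^{1-3\zeta+o(1)} .$$
This is the standard random construction: that many random words miss a given point with probability at most $e^{-b}<2^{-b}$.

Take $b^2$ *positions*, divided into $b$ *segments* of length $b$. Let $\mathcal D\subset\mathbb R^{b^2}$ consist of the $b|\mathcal K|$ vectors that equal a codeword on one segment and vanish elsewhere. Choose distinct numbers $a_{l,d}\in(-1,0)$, one for each position $l$ and each $d\in\mathcal D$. There are $Q=b^3|\mathcal K|$ of them.

We construct a family of *anchors* $v$, each with a number $z_v$ and a vector $y_v\in\mathbb R^{b^2}$, such that
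$$\sum_vy_{v,k}\,y_{v,l}\,\psi(a_{l,d},z_v)=d_k\qquad\text{for all positions }k\ne l\text{ and all }d\in\mathcal D, \tag{4.2}$$
$$\sum_vy_{v,k}^2\,(e^{z_v}-1)=0\qquad\text{for all positions }k. \tag{4.3}$$

By linear independence, there are points $z^{(1)},\dots,z^{(Q)}$ for which the $Q\times Q$ matrix $[\psi(a_{l,d},z^{(q)})]$ is invertible. So for each pair $k<l$ there are weights $w_q$ such that, for all $d\in\mathcal D$,
$$\sum_qw_q\,\psi(a_{l,d},z^{(q)})=d_k\qquad\text{and}\qquad\sum_qw_q\,\psi(a_{k,d},z^{(q)})=d_l .$$
Create $Q$ anchors for this pair, with $z_v=z^{(q)}$ and $y_v=\mathbf e_k+w_q\mathbf e_l$, where the $\mathbf e_k$ are the standard unit vectors. The anchors of other pairs have $y_{v,k}y_{v,l}=0$, so (4.2) holds. Then add one anchor for each position $k$, with $z_v\in\{\pm1\}$ and $y_v$ a multiple of $\mathbf e_k$, chosen to make (4.3) true. This does not affect (4.2). For large $m$, the number of anchors is at most $b^4Q\le m^{1-2\zeta}$.

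Part 3 (the kernel matrix): Reserve $\lceil m^\zeta\rceil$ rows for each anchor, which is $o(m)$ rows in total. Divide the other rows into *blocks*, leaving $O(b^2)$ rows over. Each block has one *ordinary* row for each position, and $\lceil b^{3/2}\rceil$ *balancing* rows. With $\Lambda=(b+1)^2$, define $E$ as follows:

- $E_{i,t}=1$ for distinct rows $i,t$ of the same block;
- $E_{i,t}=E_{t,i}=\Lambda y_{v,k}$ if $i$ is an ordinary row at position $k$ and $t$ is a row of anchor $v$;
- all other entries are zero.

Call a block *good* if the sample contains one of its balancing rows and at least $b$ distinct ordinary rows. Each row is sampled with probability $(\tau+o(1))/\log m$. The number of sampled ordinary rows in a block thus has mean $(\tau/\beta+o(1))b$. Its variance is at most its mean, because the events are negatively correlated. Since $\tau>\beta$, Chebyshev's inequality shows that this number is at least $b$ with probability $1-o(1)$. All balancing rows are missed with probability at most $\exp(-Tb^{3/2}/m)=o(1)$.

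By Markov's inequality, with probability $1-o(1)$ all but a fraction $o(1)$ of the blocks are good. Also, the probability that some anchor has no sampled row is at most $m\exp(-Tm^{\zeta-1})=o(1)$. From now on, assume that the sample has both properties.

Part 4 (the coefficients): Given $\sigma$, we put the following sampled rows into $J$. All other examples, including repetitions, get coefficient zero.

- For each anchor $v$, take one row, with coefficient $z_v$.
- In each good block, take $b$ ordinary rows, at positions $l_1,\dots,l_b$. Let $d^{(p)}\in\mathcal D$ be supported on segment $p$ and equal there to a codeword closest to the labels of this block. The row at $l_p$ gets coefficient $a_p=a_{l_p,d^{(p)}}$.
- In each good block, take one balancing row, with the coefficient $a^*$ defined by $e^{a^*}-1=\sum_p(1-e^{a_p})$. Note that $0<a^*\le\ln(b+1)$.

Let $i\notin J$ be an ordinary row at position $k$ of a good block, and put $\hat\sigma_i=\sum_pd^{(p)}_k\in\{\pm1\}$. In the second order term of (4.1), the rows of the block cancel by the choice of $a^*$, and the anchors cancel by (4.3).

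In the third order term, only two kinds of pairs $t,u$ contribute. Pairs inside the block contribute at most $(b+1)^2\cdot(b+1)^2=\Lambda^2$ in absolute value. Pairs of an ordinary row of the block and an anchor row contribute, by (4.2),
$$2\Lambda^2\sum_p\sum_vy_{v,k}\,y_{v,l_p}\,\psi(a_p,z_v)=2\Lambda^2\hat\sigma_i .$$
So the score has the sign $\hat\sigma_i$ for all small $\eta$. There are finitely many choices of the sample, $\sigma$ and $i$. Hence one $\eta$ works for all of them and makes $I+\eta E$ positive definite.

In each good block, $\hat\sigma$ and $\sigma$ differ on at most a fraction $\epsilon$ of the ordinary rows. The rows that are in $J$, or are not ordinary rows of good blocks, number $o(m)$. $\square$

*Proof of the upper bound in Theorem 2.4.* Let $h^{-1}(\max\{1-\tau,0\})<\epsilon<\frac12$. Apply Theorem 4.2 to each column of $M$, with $\Phi_i=x_ix_i'$ and threshold $1/Z$. Lemma 4.1 gives $\mathrm{err}_{\mathrm{exp}}(M,1,T)\le\epsilon+o(1)$ for every $M$. $\square$

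The same argument, with Theorem 4.2 applied for $\epsilon/2$ and $\tau=1$ to an initial part of the sample, shows that for every $M$ with $m$ large in terms of $\epsilon$,
$$T_{\mathrm{exp}}(M,1,\epsilon)=O(\log n+m/\log m). \tag{4.4}$$

*Instances of higher rank:*

For the remaining bounds we can give up a small fraction of the rows and use them to deliver useful matrices. A *scheme of size $k$* consists of *test matrices* $Y_1,\dots,Y_m$ and $k$ *keys*, all non-zero, positive semidefinite and of rank at most $s$. Each entry $(i,j)$ *needs* at most seven specified keys. For each target $j$ and each set of keys, there must be a recipe in these keys that classifies $Y_i$ as $M_{i,j}$ whenever the set contains the keys needed by $(i,j)$.

**Lemma 4.3.** *If $m$ is large in terms of $\epsilon$ and there is a scheme of size $k$ with recipes of kind $\mathcal C$, then $T_{\mathcal C}(M,s,\epsilon)=O(k+\log n)$.*

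*Proof.* If $k>\epsilon m/4$, use (4.4). Otherwise assign each key to $\lfloor\epsilon m/(4k)\rfloor\ge\epsilon m/(8k)$ rows, and map each remaining row $i$ to $Y_i$. The recipes in the sampled keys satisfy $\mathbb E\xi\le\epsilon/4+7e^{-\epsilon T/(8k)}$. Now apply Lemma 4.1. $\square$

**Lemma 4.4.** *Every problem has (a) a scheme of kind $\mathrm{spec}$ and size $\lceil m/s\rceil$, (b) a scheme of kind $\mathrm{ker}$ and size $O(1+\sqrt m/s)$, and (c) a scheme of kind $\mathrm{exp}$ and size $7\lceil n/s^2\rceil$.*

*Proof.* In each part, the vectors called $\mathbf e$ and $\mathbf f$ form an orthonormal family.

Proof of (a): Let $Y_i=\mathbf e_i\mathbf e_i'$. Split the rows into $\lceil m/s\rceil$ groups $B$ of size at most $s$, with keys $\sum_{i\in B}i\,\mathbf e_i\mathbf e_i'$. A row needs the key of its group. For target $j$, take a polynomial with $p(i)=M_{i,j}$ for all $i$. Apply it to the sum of the available keys, and use threshold zero.

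Proof of (b): Index the rows by distinct pairs $(u,v)$ with $1\le u,v\le\lceil\sqrt m\rceil$, and let $Y_{(u,v)}=(\mathbf e_u+\mathbf f_v)(\mathbf e_u+\mathbf f_v)'$. Form keys as in (a) for the $\mathbf e_u$ and for the $\mathbf f_v$. Add the key $\mathbf c\mathbf c'$, where $\mathbf c=\sum_u\mathbf e_u+\sum_v\mathbf f_v$.

Each of $\mathbf e_u\mathbf e_u'$ and $\mathbf f_v\mathbf f_v'$ is a polynomial in one key. Hence $\mathbf e_u\mathbf f_v'=(\mathbf e_u\mathbf e_u')(\mathbf c\mathbf c')(\mathbf f_v\mathbf f_v')$ is a polynomial in three keys. Let
$$W=\sum M_{(u,v),j}\,(\mathbf e_u\mathbf f_v'+\mathbf f_v\mathbf e_u'),$$
summed over the rows whose three keys are available. These rows have $\mathrm{tr}(WY_{(u,v)})=2M_{(u,v),j}$, so threshold zero works.

Proof of (c): Index the targets by triples $(g,u,v)$ with $1\le g\le\lceil n/s^2\rceil$ and $1\le u,v\le s$, adding arbitrary sign columns for unused triples. Let
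$$Y_i=\sum_{v=1}^s\mathbf y_{i,v}\mathbf y_{i,v}',\qquad\mathbf y_{i,v}=\mathbf f_v+\sum_{g,u}M_{i,(g,u,v)}\,\mathbf e_{g,u}.$$
Fix $j=(g,u,v)$ and put $\mathbf w=(\mathbf e_{g,u}+\mathbf f_v)/\sqrt2$. Then $\mathbf w'Y_i\mathbf w=\frac{s+1}2+M_{i,j}$. We use the threshold $\frac{s+1}2$, and it remains to approximate $\mathbf w\mathbf w'$ arbitrarily well.

The target needs the seven keys of group $g$, which are
$$\sum_{l=1}^sl^p\,\mathbf e_{g,l}\mathbf e_{g,l}'\quad\text{and}\quad\sum_{l=1}^sl^p\,\mathbf f_l\mathbf f_l'\quad(p=0,1,2),\qquad\mathbf c\mathbf c'\ \text{ with }\ \mathbf c=\sum_{l=1}^s(\mathbf e_{g,l}+\mathbf f_l).$$
Their span contains $\Theta_\mu=\mathbf c\mathbf c'-\mu H$ for all $\mu>0$, where
$$H=\sum_l(l-u)^2\,\mathbf e_{g,l}\mathbf e_{g,l}'+\sum_l(l-v)^2\,\mathbf f_l\mathbf f_l' .$$
We have $\mathbf w'\Theta_\mu\mathbf w=2$, and $\Theta_\mu$ is negative semidefinite on $\mathbf c^\perp$. So its top eigenvalue is simple and at least $2$.

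A unit top eigenvector $\mathbf w_\mu$ lies in the span of the $\mathbf e_{g,l}$ and $\mathbf f_l$, and satisfies $(\mathbf c'\mathbf w_\mu)^2\ge2+\mu\,\mathbf w_\mu'H\mathbf w_\mu$. As $\mu\to\infty$, every limit point therefore lies in the span of $\mathbf e_{g,u}$ and $\mathbf f_v$, and has squared dot product at least $2$ with $\mathbf c$. It must equal $\pm\mathbf w$. Finally, for fixed $\mu$, the normalized exponential of $\kappa\Theta_\mu$ tends to $\mathbf w_\mu\mathbf w_\mu'$ as $\kappa\to\infty$. $\square$

Every exponential algorithm is spectral, and every spectral algorithm is kernelizable. So (4.4) and Lemmas 4.3 and 4.4 give the upper bounds in Theorems 2.5 and 2.6. For the claim about $T_{\mathrm{exp}}$ in Theorem 2.5, the bound $m/s$ of part (a) is not needed: it is at least $n/s^2$ when $m\ge n$, and at least $m/\log m$ when $s=1$.

## 5. Conclusion

We determined the sample size of deterministic linear kernelizable algorithms on random sign matrices under the best feature map of each rank. For spectral algorithms on square matrices with rank $o(\sqrt{\log n})$, we found the whole limiting learning curve.

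The results separate two kinds of Representer Theorem. Any kernelizable algorithm returns the unique minimizer of the rotation invariant objective $\|W-W(\mathcal S)\|_F^2$. So on random square problems with outer product instances, the objectives allowed in [WKZ14, Theorem 3.2] reach $\Theta(\sqrt n)$ examples. Objectives built from a spectral penalty and a loss, as in [ABEV09], need $\Omega(n/\log n)$ when their solution is unique.

Two problems remain open. The first concerns updates that project after every trial, such as the projected gradient descent of [WKZ14, Section 4]. They compose many functions of the spectrum, and only our bounds for general kernelizable algorithms apply to them. Can they approach $\sqrt n$ on random square problems? The second is whether a standard learning rate and a feature map of rank about $\sqrt n$ can learn a coordinate of the cube from polylogarithmically many examples. Theorem 2.6 shows that the exponential form of the weight matrix does not prevent this.

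## A. Spectral regularization gives spectral algorithms

The proof of Lemma 2.3 combines the commutation principle for spectral optimization problems (see [RSS13]) with a generic perturbation that separates the eigenvalues.

### A.1. Symmetric instances

The objective is rotation invariant, so uniqueness makes the algorithm kernelizable. Fix $X_1,\dots,X_T$. Call $W$ *rigid* if no other symmetric matrix has the same eigenvalues and the same predictions $\mathrm{tr}(WX_t)$. The minimizers in the lemma are rigid. We find one $G$ such that (2.2) holds for all rigid matrices.

A rigid $W$ commutes with every orthogonal matrix that fixes $V$ pointwise. As for (2.1), it equals $W_1$ on $V$ and $cI$ on $V^\perp$, for some $W_1$ and $c$. We identify $V$ with $\mathbb R^r$, where $W_1$ is again rigid.

Part 1 (choosing $G$): Consider the smooth map
$$F(U,\lambda,\alpha)=U\,\mathrm{diag}(\lambda)\,U'-\sum_t\alpha_tX_t$$
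from $O(r)\times\mathbb R^r\times\mathbb R^T$ to the symmetric $r\times r$ matrices. By Sard's theorem, some $G$ is a regular value of $F$ and of its restrictions to all the hypersurfaces $\lambda_a=0$ and $\lambda_a=\lambda_b$ with $a\ne b$. Then $F^{-1}(G)$ is a manifold, and it meets each hypersurface in a closed submanifold of codimension one or not at all. So the points with distinct non-zero $\lambda_a$ are dense in $F^{-1}(G)$.

Suppose that a symmetric $Y$ commutes with $G+\sum_t\alpha_tX_t$. In a common eigenbasis, $Y=U\,\mathrm{diag}(w)\,U'$ and $(U,\lambda,\alpha)\in F^{-1}(G)$. Approximate this point by points $(\tilde U,\tilde\lambda,\tilde\alpha)$ of the dense set, and choose $p$ with $p(\tilde\lambda_a)=w_a$ and $p(0)=c$. On $\mathbb R^N$, the matrix $p(G+\sum_t\tilde\alpha_tX_t)$ equals $\tilde U\,\mathrm{diag}(w)\,\tilde U'\oplus cI$. Hence $Y\oplus cI$ lies in the closure (2.2).

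Part 2 (approximating $W_1$): For $\mu>0$, let $Y_\mu$ minimize
$$\frac12\sum_t\big(\mathrm{tr}((Y-W_1)X_t)\big)^2+\mu\,\mathrm{tr}(GY)$$
over the compact set of symmetric matrices with the eigenvalues of $W_1$. Comparing with $Y=W_1$ shows that the sum of squares at $Y_\mu$ is $O(\mu)$. By rigidity, $Y_\mu\to W_1$ as $\mu\to0$.

Put $\alpha_t=\mathrm{tr}((Y_\mu-W_1)X_t)/\mu$ and $\Theta=G+\sum_t\alpha_tX_t$. For antisymmetric $A$, differentiating the objective along $e^{xA}Y_\mu e^{-xA}$ at $x=0$ gives $\mathrm{tr}(A(Y_\mu\Theta-\Theta Y_\mu))=0$. The commutator is itself antisymmetric, so it vanishes. By Part 1, $Y_\mu\oplus cI$ lies in the closure (2.2), and so does its limit $W$. $\square$

### A.2. Asymmetric instances

Now call $W$ rigid if it is determined by its singular values and its predictions $\mathrm{tr}(W'X_t)$. Reflections on the left and on the right show that its column and row spaces lie in those spanned by the instances. We restrict to these two spaces.

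In Part 2, minimize over the matrices with the singular values of $W$, with $\mathrm{tr}(G'Y)$ as the perturbation. Differentiating along left and right rotations shows that $Y\Theta'$ and $\Theta'Y$ are symmetric at the minimizer $Y$. In singular bases of $\Theta$, padded with zeros to square shape, this reads $\sigma_bY_{a,b}=\sigma_aY_{b,a}$ and $\sigma_aY_{a,b}=\sigma_bY_{b,a}$. So $Y$ is block diagonal with one block for each singular value, and the blocks with $\sigma_a>0$ are symmetric. Diagonalize these blocks, and take a singular value decomposition of the unpadded remaining block. This gives $\Theta=U_1\mathrm{diag}(\lambda)U_2'$ and $Y=U_1\mathrm{diag}(w)U_2'$ with real $\lambda$ and $w$.

In Part 1, use $F=U_1\mathrm{diag}(\lambda)U_2'-\sum_t\alpha_tX_t$ and the hypersurfaces $\lambda_a=0$ and $\lambda_a=\pm\lambda_b$ with $a\neq b$. Off these hypersurfaces there is an odd polynomial with $p(\lambda_a)=w_a$ for all $a$, and it satisfies $p(\widehat\Theta)=\widehat Y$. Thus $\widehat W$ has the form (2.2) for the instances $\widehat X_t$ and the offset $\widehat G$. $\square$
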